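# Enumerating the Concepts of a Sperner Family Without Remembering Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Sperner family $\mathcal C$ on $n$ elements can be enumerated by subconcept queries in time quasi-polynomial in $N=n+|\mathcal C|+|\mathrm{Tr}(\overline{\mathcal C})|$. The known algorithms store the concepts they have found, and there may be exponentially many. We ask whether these concepts can be forgotten, and show that they can: $O(n\log n)$ bits of memory and $N^{O(\log^2 n)}$ time suffice. We also give a better exponent for classes whose intersection closure has small VC dimension. Forgetting has a price, however. With polynomial memory, $N^{2-\varepsilon}$ queries are necessary even for bounded VC dimension, whereas $O(nN)$ queries suffice with unrestricted memory.

## 1 Introduction

In pattern mining the output is often much larger than the input, so an algorithm that consults its own output can run out of memory long before it runs out of time. Maximal frequent itemsets are a standard example.

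In this paper, we study the memory needed to enumerate a Sperner family concept class $\mathcal C$ using subconcept queries, a problem of Gunopulos et al. [8]. Without prior knowledge, an algorithm must query every concept and every member of the transversal hypergraph $\mathrm{Tr}(\overline{\mathcal C})$. Its cost is therefore measured against $N=n+|\mathcal C|+|\mathrm{Tr}(\overline{\mathcal C})|$, where $n$ is the size of the domain. Nakamura and Kudo [13] count it as a merit of their method that the transversals found earlier may be discarded. Their algorithm EnumSpernerFamily still compares each seed with all the concepts found earlier. *Can the concepts be discarded as well?*

We obtain three results.

1. The concepts can be enumerated deterministically with $O(n\log n)$ bits of memory in time $N^{O(\log^2 n)}$ (Theorem 8). This is room for only $O(\log n)$ subsets of the domain.
2. With $O(n\log^2 n)$ bits, the exponent can also be bounded by $O(\log^2(d_{\mathcal C}+2)+\log^{2/3}N)$, where $d_{\mathcal C}$ is the VC dimension of the intersection closure of $\mathcal C$ (Theorem 10).
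3. For every $\varepsilon>0$, any algorithm with memory polynomial in $n$ needs $\Omega(N^{2-\varepsilon})$ queries, even for bounded $d_{\mathcal C}$ (Theorem 11). This bound is unconditional.

The earlier general algorithms [2, 8, 9] ask $O(nN)$ queries and repeatedly dualize a stored list. Dualization takes time $N^{o(\log N)}$ by Fredman and Khachiyan [6], recently improved to $N^{O(\sqrt{\log N/\log\log N})}$ [15]. Under the Exponential Time Hypothesis (ETH) it is not polynomial [11]. Tamaki [14] and Gottlob [7] gave space-efficient methods for dualization, but these reread an explicitly given hypergraph. In our problem that hypergraph is the output.

We know of no previously stated output-sensitive bound for the general query problem in polynomial memory. The best we can extract from earlier methods is $n^{O(\log^2N)}$, by searching for a decision tree of small rank as in [5]. For $N=2^{\sqrt n}$ this is no better than trying all subsets, while our bound is $N^{O((\log\log N)^2)}$. Whenever $\log N\ge\log^5 n$, our exponent is also at most of the order of that in [15]. Our claim of novelty concerns the combination of time and memory, not the time bound alone.

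The algorithm splits the domain in half and regards the subconcept query as a game between the halves. A counting argument shows that every minimal winning move can be reached from a simpler one through substantially easier games. These steps are then arranged in a tree of size polynomial in $N$, which can be traversed without a record of the visited nodes.

## 2 Preliminary

Let $X$ be a set of $n\ge2$ elements. Let $\mathcal C$ be a non-empty Sperner family on $X$, that is, a family of pairwise incomparable sets, called *concepts*. A *face* is a subset of a concept, and $\Delta$ denotes the family of faces. A *subconcept query* asks whether a given set is a face.

The minimal non-faces are the minimal transversals of the family $\overline{\mathcal C}$ of complements of concepts. We write $\mathcal T=\mathrm{Tr}(\overline{\mathcal C})$, so that $N=n+|\mathcal C|+|\mathcal T|$. Let $d_{\mathcal C}$ be the VC dimension of the family of intersections of concepts. By [13, Corollary 8], every member of $\mathcal T$ has at most $d_{\mathcal C}+1$ elements. Logarithms are to base 2, and $Z+v$ and $Z-v$ denote adding and removing one element.

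**Problem 1** *Output each concept of an unknown Sperner family $\mathcal C$ exactly once, using subconcept queries. The output is write-only, and all other storage counts as memory.*

For disjoint $P,Y\subseteq X$, we call
$$\Delta(P,Y)=\{Z\subseteq Y: P\cup Z\in\Delta\}$$
a *minor* with domain $Y$. We use the same notation for minors of a minor, which are again minors of $\Delta$. The *border* of a minor consists of its maximal faces and its minimal non-faces. Membership in the border can be tested with $|Y|+1$ queries.

**Proposition 2** *The border of any minor has at most $N$ members.*

Proof: Let $Z$ be a maximal face of $\Delta(P,Y)$, and take $C\in\mathcal C$ containing $P\cup Z$. Then $C\cap Y$ is a face of the minor containing $Z$, so $Z=C\cap Y$. Let $Z$ be a minimal non-face, and take $T\in\mathcal T$ contained in $P\cup Z$. Then $T\cap Y$ is a non-face of the minor contained in $Z$, so $Z=T\cap Y$. ■

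We use two standard ways of trading time for memory.

*Loops by recomputation.* Suppose that a deterministic procedure outputs a set $\mathcal L$ of $O(s)$-bit strings, possibly with repetitions. One complete run finds the lexicographic successor in $\mathcal L$ of a given string, using $O(s)$ extra bits. Every loop "for each $Z\in\mathcal L$" below is executed in this way. It takes $|\mathcal L|+1$ runs and meets each member once. The procedure is not active while the loop body is executed.

*Reverse search* [1]. Suppose that the nodes of a rooted tree are $O(s)$-bit strings, and that we have procedures for the parent and for the set of children of a node. By moving to first children, next siblings and parents, we can traverse the tree with $O(s)$ extra bits and $O(1)$ runs of these procedures per node.

## 3 The Subconcept Query as a Game

### 3.1 Replies

Let $\Gamma$ be a minor whose domain is partitioned into *sides* $A$ and $B$. We define a game $G$. The *moves* of the first player are the subsets $U$ of $A$, and those of the second player are the subsets $V$ of $B$. Each move is labelled by its player, so there are two empty moves. We say that
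$$U\text{ beats }V\ \text{ if }\ U\cup(B\setminus V)\notin\Gamma,\qquad V\text{ beats }U\ \text{ otherwise.}$$
The following rule holds for both players.

$(*)$ If $M$ beats $K$, then every move containing $M$ beats every move contained in $K$.

A move $M$ is a *reply to $K$* if it beats $K$ and no proper subset of it does. We then call $(M,K)$ a *tight pair*. A *reply* is a move that is a reply to some $K$, and its *weight* is the minimum of $|M||K|$ over such $K$. By $(*)$, the replies of weight 0 are exactly the replies to the empty moves.

If $M$ beats $K$, scan the elements of $M$ in a fixed order, and drop each one whose removal leaves a move that beats $K$. The result is a reply to $K$, denoted by $\mathrm{Shrink}(M,K)$.

For a move $L$, let $G/L$ be the game in which $L$ is removed from its side and is added to every move of its player. This is the game of $\Gamma(L,(A\cup B)\setminus L)$ if $L$ belongs to the first player, and of $\Gamma(\emptyset,(A\cup B)\setminus L)$ otherwise.

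Each move $M$ also defines a minor $\Gamma_M$ on the opposite side:
$$\Gamma_U=\Gamma(U,B),\qquad \Gamma_V=\Gamma(B\setminus V,A).$$
The border of $\Gamma_V$ consists of the replies to $V$ and the maximal moves beaten by $V$. The same holds for $\Gamma_U$ after taking complements in $B$.

**Proposition 3**

*(1) $G$ has at most $N$ replies.*

*(2) A move $M$ is a reply if and only if it is a reply to one of the maximal moves that it beats.*

*(3) Every member of the border of $\Gamma$ has the form $U\cup Z$ or $(B\setminus V)\cup Z$, where $U$ or $V$ is a reply and $Z$ is in the border of $\Gamma_U$ or $\Gamma_V$, respectively.*

Proof: (1) If $U$ is a reply to $V$, take a minimal non-face $T\subseteq U\cup(B\setminus V)$ of $\Gamma$. Then $T\cap A\subseteq U$ beats $V$, so $U=T\cap A$. If $V$ is a reply to $U$, take a maximal face $C\supseteq U\cup(B\setminus V)$ of $\Gamma$. Then $B\setminus C\subseteq V$ beats $U$, so $V=B\setminus C$. Now apply Proposition 2.

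(2) Let $M$ be a reply to $K$, and enlarge $K$ to a maximal move $K'$ beaten by $M$. A proper subset of $M$ that beat $K'$ would also beat $K$. The converse is immediate.

(3) If $T$ is a minimal non-face, then $T\cap A$ is a reply to $B\setminus T$, and $T\cap B$ is a minimal non-face of $\Gamma_{T\cap A}$. If $C$ is a maximal face, then $B\setminus C$ is a reply to $C\cap A$, and $C\cap A$ is a maximal face of $\Gamma_{B\setminus C}$. ■

By (3), it is enough to enumerate the replies. By (2), a candidate reply can be tested by enumerating a border on one side only.

### 3.2 Reaching a Reply from a Simpler One

The next lemma is the main combinatorial step.

**Lemma 4** *Let $(M,K)$ be a tight pair with $M,K\ne\emptyset$. For $w\in K$ and $v\in M$, put*
$$M_w=\mathrm{Shrink}(M,K-w),\qquad K_v=\mathrm{Shrink}(K,M-v).$$
*Then $|M_w|\ge|M|/2$ for some $w$, or $|K_v|\ge|K|/2$ for some $v$.*

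Proof: These sets are defined, because $M$ beats $K-w$ by $(*)$, and $K$ beats $M-v$ by the minimality of $M$.

Suppose that $v\notin M_w$ and $w\notin K_v$. Since $M_w$ beats $K-w\supseteq K_v$, it beats $K_v$. Since $K_v$ beats $M-v\supseteq M_w$, it beats $M_w$. This is impossible. Hence $v\in M_w$ or $w\in K_v$ for every pair $(v,w)$, and
$$\sum_{w\in K}|M_w|+\sum_{v\in M}|K_v|\ge|M||K|.$$
One of the two sums is at least $|M||K|/2$, and the claim follows by averaging. ■

Lemma 4 leads from a tight pair to a smaller one, but the number of tight pairs need not be polynomial in $N$. Procedure Parent in Figure 1 therefore performs several steps at once. It returns only pairs whose second component is a reply with one element removed, and there are at most $nN^2$ such tight pairs. Whenever several elements qualify, it takes the first in the fixed order.

```
Parent(M, K)        input: a tight pair of G
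1: if M = ∅ or K = ∅ then return nil
2: (M*, K*) ← (M, K)
3: while some w ∈ K* has |Shrink(M*, K*−w)| ≥ 2|M|/3 do
4:     (M*, K*) ← (Shrink(M*, K*−w), K*−w)
5: if K* ≠ ∅ and some v ∈ M* has |Shrink(K*, M*−v)| ≥ |K*|/2
6:     then return (Shrink(K*, M*−v), M*−v)
7: return nil
```

Figure 1: Procedure Parent

Let $M$ be a reply of $G$, and let $L$ be either a subset of $M$ or a move of the other player. We say that $M$ *follows $L$ at cost $c$* if $M\setminus L$ is a reply of weight at most $c$ in $G/L$. By convention, the first component of nil is the empty move of the first player.

**Lemma 5** *Let $(M,K)$ be a tight pair, let $\omega=|M||K|$, and let $M'$ be the first component of $\mathrm{Parent}(M,K)$.*

*(1) There is a reply $L$ of $G$ such that $L$ follows $M'$ and $M$ follows $L$, both at cost $2\omega/3$.*

*(2) If $\mathrm{Parent}(M,K)=(M',K')$ is not nil, then it is a tight pair with $|M'||K'|\le\omega$ and $|M'|+|K'|<|M|+|K|$. Moreover, $L$ can be chosen so that $K'=L-v$ for some $v\in L$.*

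Proof: For every $L\subseteq M$, the move $M\setminus L$ is a reply to $K$ in $G/L$. So $M$ follows $L$ at cost $2\omega/3$ whenever $|L|\ge|M|/3$. It remains to find such a reply $L\subseteq M$ that follows $M'$ at cost $2\omega/3$. If the result is nil, this means that $L$ has weight at most $2\omega/3$ in $G$.

If the procedure returns at line 1, take $L=M$, which has weight 0. Otherwise, the while-loop maintains that $(M^*,K^*)$ is tight, $M^*\subseteq M$, $K^*\subseteq K$ and $|M^*|\ge2|M|/3$.

Suppose that the procedure returns at line 6. Take $L=M^*$. In $G/M'$ it is a reply to $K^*\setminus M'$, which has at most $|K|/2$ elements. So its weight there is at most $\omega/2$. Also, $M'\subseteq K$ is a reply to $K'=L-v\subsetneq M$. This proves (2).

Suppose that the procedure returns at line 7. If $K^*=\emptyset$, take $L=M^*$, which has weight 0. Otherwise, Lemma 4 applied to $(M^*,K^*)$ gives $w\in K^*$ such that $L=\mathrm{Shrink}(M^*,K^*-w)$ has at least $|M^*|/2\ge|M|/3$ elements. Since the while-loop has ended, $|L|<2|M|/3$. Hence $L$ has weight at most $2\omega/3$. ■

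## 4 Enumeration Algorithm

### 4.1 Algorithm EnumBorder

Algorithm EnumBorder is shown in Figure 2. Its subroutine $\mathrm{Replies}(G,k)$ finds the replies of weight less than $(3/2)^k$. The procedures Next and Children are local to a call of Replies and use its $G$ and $k$. We write $\mathrm{Next}^2(M')$ for the union of the sets $\mathrm{Next}(L)$ over $L\in\mathrm{Next}(M')$.

```
EnumBorder(Γ)       input: a minor with domain Y
1: if |Y| ≤ 1 then find and output the border directly, and return
2: split Y into sides A, B of sizes ⌈|Y|/2⌉, ⌊|Y|/2⌋, giving a game G
3: k ← the least integer with (3/2)^k > |A||B|
4: for each M ∈ Replies(G, k) and each Z ∈ EnumBorder(Γ_M) do
5:     combine M and Z as in Proposition 3 (3)
6:     output the result if it is in the border of Γ

Replies(G, k)
1: if k = 0 then
2:     output the replies to both empty moves, using EnumBorder
3: else
4:     traverse by reverse search the tree generated from nil by Children
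5:     at each node, with first component M', output Next²(M')

Next(L)
1: for each Z ∈ Replies(G/L, k−1) do
2:     M ← L ∪ Z if L and Z belong to the same player, else M ← Z
3:     output M if it is a reply of G
           (tested by Proposition 3 (2), using EnumBorder(Γ_M))

Children(p)         p has first component M'
1: for each M ∈ Next²(M') do
2:     for each L ∈ Next(M) of the other player and each v ∈ L do
3:         output (M, L−v) if it is tight and Parent(M, L−v) = p
```

Figure 2: Algorithm EnumBorder

The nodes generated from nil form a tree, because a pair can be a child only of its value under Parent. Each node other than nil is determined by two replies and one element. So the tree has at most $1+nN^2$ nodes.

**Lemma 6** *Assume that both sides of $G$ have at most $s$ elements, and that EnumBorder is correct on domains of size at most $s$. Then $\mathrm{Replies}(G,k)$ outputs only replies of $G$, and it outputs all replies of weight less than $(3/2)^k$.*

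Proof: We use induction on $k$. For $k=0$, the output is exactly the set of replies of weight 0. Let $k\ge1$. Every output has passed the test in Next, so it is a reply. By the induction hypothesis, $\mathrm{Next}(L)$ contains every reply that follows $L$ at a cost less than $(3/2)^{k-1}$.

Call a tight pair $(M,K)$ *light* if $|M||K|<(3/2)^k$. Call it *listed* if $K=L-v$ for some $L\in\mathrm{Next}(M)$ and $v\in L$. By Lemma 5, every light pair $(M,K)$ has the following two properties.

(a) $M\in\mathrm{Next}^2(M')$, where $M'$ is the first component of its parent.

(b) Its parent is either nil or a light listed pair of smaller total size.

We claim that every light listed pair $(M,K)$ is a node of the tree. By (b) and induction on $|M|+|K|$, its parent $p$ is a node. Since the pair is listed and satisfies (a), $\mathrm{Children}(p)$ outputs it. This proves the claim.

Now let $(M,K)$ be any light pair. Its parent is a node by (b) and the claim. By (a), $M$ is output at that node. ■

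**Corollary 7** *$\mathrm{EnumBorder}(\Gamma)$ outputs exactly the border of $\Gamma$, possibly with repetitions.*

Proof: Use induction on $|Y|$. Every reply has weight at most $|A||B|$, so line 4 meets all replies by Lemma 6. Proposition 3 (3) and the test in line 6 give the claim. ■

**Theorem 8** *Problem 1 can be solved deterministically with $O(n\log n)$ bits of memory in time $N^{O(\log^2n)}$. The members of $\mathrm{Tr}(\overline{\mathcal C})$ can be enumerated within the same bounds. No bound on $N$ needs to be given.*

Proof: Execute one loop by recomputation over $\mathrm{EnumBorder}(\Delta)$. This removes repetitions, and one query tells whether a border member is a concept.

Let $b(s)$ bound the time of EnumBorder on minors with at most $s$ elements. Let $r(s,k)$ bound the time of $\mathrm{Replies}(G,k)$ when both sides have at most $s$ elements. By Propositions 2 and 3, each for-loop in Figure 2 ranges over at most $N$ values per loop variable. Each tree has at most $1+N^3$ nodes. The remaining operations, including Parent, take time polynomial in $n$. Hence, for an absolute constant $c$ and some $k_s=O(\log 2s)$,
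$$r(s,0)\le N^c\,b(s),\qquad r(s,k)\le N^c\bigl(r(s,k-1)+b(s)\bigr),$$
$$b(2s)\le N^c\bigl(r(s,k_s)+b(s)\bigr).$$
Thus $b(2s)\le N^{O(\log 2s)}b(s)$, and
$$b(s)\le N^{O(\log^2 s)}\qquad(s\ge2).\tag{1}$$

Since loops and traversals use recomputation, the active calls always form a single chain. Consider a call of EnumBorder with domain size $s\ge2$. At most $O(\log s)$ calls lie between it and the next call of EnumBorder in the chain, and that next call has domain size at most $\lceil s/2\rceil$.

Each of these calls needs $O(s)$ bits. It stores a constant number of moves and counters, the description of the minor passed to its subroutine relative to its own domain, and a buffer for translating that subroutine's queries into its own. Summing $O(s\log s)$ over $s=n,\lceil n/2\rceil,\dots$ gives $O(n\log n)$. ■

Theorem 8 applies to any monotone property that can be tested efficiently. For example, Boros et al. [4] proved that a feasible system of $p$ monotone linear inequalities in $n$ binary variables, with $m$ minimal solutions, has at most $pnm$ maximal infeasible vectors. Taking the infeasible vectors as faces gives the following.

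**Corollary 9** *The minimal solutions of such a system can be enumerated in space polynomial in the input size, with $(pnm)^{O(\log^2n)}$ steps and feasibility tests.*

### 4.2 Concept Classes with Small VC Dimension

When $n$ is large and $d_{\mathcal C}$ is small, few elements lie in many minimal non-faces. We apply EnumBorder to these elements only, and add the others by the scheme of Lawler, Lenstra and Rinnooy Kan [12]. Treating frequent and rare elements differently goes back to [6]. Here the frequencies are not available, so frequent elements are detected by failures of recursive calls.

**Theorem 10** *Problem 1 can be solved deterministically with $O(n\log^2n)$ bits of memory in time $N^{O(e)}$, where*
$$e=\min\{\log^2n,\ \log^2(d_{\mathcal C}+2)+\log^{2/3}N\}.$$
*Neither $d_{\mathcal C}$ nor $N$ needs to be given.*

Proof: For a minor $\Gamma$ with domain $Y$ and integers $\ell\ge0$ and $h\ge2$, we define a procedure $\mathrm{Try}(\Gamma,\ell,h)$. It either fails or outputs the maximal faces of $\Gamma$. If $\emptyset\notin\Gamma$ or $Y\in\Gamma$, it answers directly. Otherwise it fails if $\ell=0$, and it starts with $H=\emptyset$ if $\ell\ge1$.

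Let $Y\setminus H=\{y_1,\dots,y_t\}$ and $\Gamma_i=\Gamma(\emptyset,H\cup\{y_1,\dots,y_i\})$. Consider a tree consisting of a root and the pairs $(i,Z)$ such that $Z$ is a maximal face of $\Gamma_i$. The children of the root are the pairs with $i=0$, found by $\mathrm{EnumBorder}(\Gamma_0)$. For $i\ge1$, the parent of $(i,Z)$ is $(i-1,J)$, where $J$ is the greedy extension of $Z\setminus\{y_i\}$ to a maximal face of $\Gamma_{i-1}$.

If $y_i\notin Z$, then $Z=J$. Otherwise $Z-y_i$ is a maximal face of $\Gamma(\{y_i\},J)$. So the children of $(i-1,J)$ are found by calling $\mathrm{Try}(\Gamma(\{y_i\},J),\ell-1,h)$ and testing the resulting candidates and $J$ itself.

Traverse this tree by reverse search, without output. If a recursive call for $y_i$ fails, add $y_i$ to $H$ and start again, but fail if now $|H|>h$. Once a traversal is completed, repeat it and output the sets at level $t$.

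There are at most $n$ restarts, and each tree has at most $1+(n+1)N$ nodes. By (1), the running time $\tau_\ell$ satisfies
$$\tau_\ell\le N^{O(1)}\bigl(\tau_{\ell-1}+N^{O(\log^2h)}\bigr).$$
Hence $\tau_\ell\le N^{O(\ell+\log^2h)}$. The memory used is $O(n\ell+n\log n)$.

Put $\rho=d_{\mathcal C}+1$. By the proof of Proposition 2, all minimal non-faces of minors have size at most $\rho$. We claim that Try succeeds if $\Gamma$ has fewer than $(h/\rho)^\ell$ minimal non-faces.

For $\ell=0$ this hypothesis says that $Y\in\Gamma$. Let $\ell\ge1$. Since $J$ is a face of $\Gamma$, each minimal non-face $Z$ of $\Gamma(\{y_i\},J)$ gives a minimal non-face $Z+y_i$ of $\Gamma$. By induction, every element put into $H$ therefore lies in at least $(h/\rho)^{\ell-1}$ minimal non-faces of $\Gamma$. Counting incidences gives
$$|H|(h/\rho)^{\ell-1}<\rho(h/\rho)^\ell,$$
so $|H|<h$. This proves the claim.

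Run $\mathrm{Try}(\Delta,j^2,2^j)$ for $j=1,2,\dots$ until it succeeds. The $j$-th run takes time $N^{O(j^2)}$. It succeeds if $2^j\ge n$, since then $|H|$ cannot exceed $h$. By the claim, it also succeeds if $j\ge2\log\rho$ and $j^3>2\log N$. Both bounds follow. ■

## 5 Lower Bounds

### 5.1 The Price of Forgetting

With unrestricted memory, $O(nN)$ queries suffice [8]. We show that with polynomial memory the number of queries is almost squared. The proof uses the method of Borodin and Cook [3] of cutting a computation into segments.

The algorithm is allowed unlimited computation between queries. It may consult, free of charge, a random string and the number of queries asked so far. It may also output a concept more than once.

**Theorem 11** *Fix an integer $r\ge3$. For infinitely many $n$, there is a collection of Sperner families on $n$ elements, with $d_{\mathcal C}\le r^4+r$ and $N=\Theta(n^{r^3})$, that has the following property. Any algorithm that uses $O(n^r)$ bits of memory and enumerates each family in the collection with probability at least $1/2$ asks $\Omega(N^{2-2/r})$ queries in the worst case.*

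Proof: Let $\ell=r^3$ and let $q$ be large. The domain consists of $r$ *blocks*, each divided into $\ell$ *groups* of $q$ elements, so $n=r^4q$. A *word* is a subset of a block with exactly one element in each of its groups. Put
$$D=q^\ell,\qquad \mu=D^{1/r}=q^{r^2},\qquad p=\mu/D.$$
Declare each word *good* independently with probability $p$, and *bad* otherwise. A set is a face if its part in each block either misses some group or is a good word. The faces are closed under taking subsets. Our collection consists of the outcomes with between $\mu/2$ and $2\mu$ good words in every block. These outcomes have total probability $1-o(1)$.

A concept has, in each block, either a good word or the whole block except one group. So there are $O(D)$ concepts, and at least $D/2^r$ of them consist of $r$ good words. A minimal non-face lies in one block, and is either a bad word or a good word with one element added. Hence $|\mathcal T|\le r(D+2\mu n)$ and $N=\Theta(D)$.

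Let $Z$ be shattered by the intersections of concepts. For each $z\in Z$, some concept contains $Z-z$ but not $z$. Suppose that a block contains at least $\ell+2$ elements of $Z$. For each such element $z$, the part of the corresponding concept in this block is too large to be a word. So $z$ is the only element of $Z$ in its group. This is impossible, as the block has only $\ell$ groups. Thus $d_{\mathcal C}\le r(\ell+1)$.

Suppose that an algorithm uses $S=O(n^r)$ bits and at most $Q\le D^2$ queries. On outcomes outside the collection, stop it if it exceeds these bounds. Fix its random string so that it succeeds on the random family with probability at least $1/3$. Cut its run into segments of $\lambda=\lfloor1/(rp)\rfloor$ queries, and put
$$\kappa=S+\lceil2\log D\rceil+12.$$

Fix a segment number and a memory state, and run the segment from that state. A word is *exposed* when it first occurs as the part in some block of a query or of an output. The answers depend only on exposed words. So each newly exposed word is good with probability $p$, regardless of the past. The probability that at least $\kappa$ of the first $r\lambda+\kappa$ exposed words are good is at most
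$$\binom{r\lambda+\kappa}{\kappa}p^\kappa\le\bigl(e(1/\kappa+p)\bigr)^\kappa\le2^{-\kappa}.$$
There are at most $2^S(D^2+1)$ choices of segment and state. With probability at least $0.99$, this event occurs for none of them. Hence there is a family in the collection on which the algorithm succeeds and the event never occurs.

On this family the outputs expose only good words, so each segment exposes at most $r\lambda$ bad words. It therefore exposes fewer than $\kappa$ good words, and outputs at most $\kappa^r$ distinct concepts consisting of good words. Consequently
$$(Q/\lambda+1)\,\kappa^r\ge D/2^r.$$
Since $\kappa^r=O(\mu)$ and $\lambda=\Theta(D/\mu)$, we obtain $Q=\Omega(D^2/\mu^2)=\Omega(N^{2-2/r})$. ■

### 5.2 Relation to the Hardness of Dualization

Kobayashi, Kurita and Wasa [11] used a padding reduction to show that dualization is not output-polynomial under ETH. The next proposition is a version of their result that keeps track of $n$. We include it for comparison with Theorem 8 and claim no novelty for it. We use ETH in the following form [10]: for some $\varepsilon_0>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\varepsilon_0\nu})$.

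**Proposition 12** *Under ETH, there is $\varepsilon>0$ such that no deterministic algorithm solves Problem 1 in time $O(N^{\varepsilon\log n/\log\log n})$, whatever its memory.*

Proof: Split the $\nu$ clauses evenly into $g=\lceil(\nu/\log\nu)^{2/3}\rceil$ groups, and put $b=3\lceil\nu/g\rceil$. For each group take $2^b$ elements, representing all assignments to its variables, padded with dummy variables. Thus $n=g2^b$. Two elements of different groups are *compatible* if each satisfies the clauses of its group and they agree on common variables.

Take a prime $R$ with $g^2\le R\le2g^2$, and put $c=\lceil b/\log R\rceil$. Identify the elements of each group with distinct polynomials of degree less than $c$ over $\mathbb F_R$. Assign distinct points $\alpha_\pi\in\mathbb F_R$ to the pairs $\pi$ of groups. Call a set $Z$ a face if, for some pair $\pi$, both of the following hold.

(a) $Z$ has at most one element in each group of $\pi$, and if it has one in both, these are incompatible.

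(b) Any two elements of $Z$ in a common group agree at $\alpha_\pi$.

A maximal face is determined by $\pi$, at most two elements, and one value for each other group. So there are at most $g^2(n+1)^2R^g$ maximal faces.

A non-face with at most one element per group exists if and only if the formula is satisfiable, and such a non-face is minimal. Any other non-face contains two elements of one group. These two violate (b) for all but at most $c-1$ pairs $\pi$. For each remaining $\pi$, two elements witness the failure of (a) or (b). So every other minimal non-face has at most $2c$ elements.

For an unsatisfiable formula we therefore have
$$\log N=O(g\log g+c\log n)=O(\nu^{2/3}\log^{1/3}\nu),$$
while $\log n/\log\log n=\Theta(\nu^{1/3}\log^{-1/3}\nu)$.

Apply the supposed algorithm to the family whose faces are the complements of the non-faces above. Its concepts are the complements of the minimal non-faces, its value of $N$ is the same, and each query can be answered in time $2^{o(\nu)}$. The formula is unsatisfiable exactly when the algorithm stops within the resulting bound of $2^{O(\varepsilon\nu)}$ steps and outputs no complement of a set with one element per group. For small $\varepsilon$ this contradicts ETH. ■

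**Remark 13** *Under ETH, the best exponent of $N$ as a function of $n$ thus lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$, and the upper bound needs only $O(n\log n)$ bits. We do not close this gap. We also leave open whether $N^{O(1)}$ queries suffice with polynomial memory when computation is free. Our upper bounds concern total time, not the delay between outputs.*

## References

[1] D. Avis and K. Fukuda, Reverse Search for Enumeration, *Discrete Applied Mathematics* 65, pp.21-46, 1996.

[2] J. Bioch and T. Ibaraki, Complexity of Identification and Dualization of Positive Boolean Functions, *Information and Computation* 123, pp.50-63, 1995.

[3] A. Borodin and S. Cook, A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation, *SIAM Journal on Computing* 11, pp.287-297, 1982.

[4] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-Bounded Generating Problems: All Minimal Integer Solutions for a Monotone System of Linear Inequalities, *SIAM Journal on Computing* 31, pp.1624-1643, 2002.

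[5] A. Ehrenfeucht and D. Haussler, Learning Decision Trees from Random Examples, *Information and Computation* 82, pp.231-246, 1989.

[6] M. Fredman and L. Khachiyan, On the Complexity of Dualization of Monotone Disjunctive Normal Forms, *Journal of Algorithms* 21, pp.618-628, 1996.

[7] G. Gottlob, Deciding Monotone Duality and Identifying Frequent Itemsets in Quadratic Logspace, *PODS*, 2013.

[8] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. Sharma, Discovering All Most Specific Sentences, *ACM Transactions on Database Systems* 28, pp.140-174, 2003.

[9] V. Gurvich and L. Khachiyan, On Generating the Irredundant Conjunctive and Disjunctive Normal Forms of Monotone Boolean Functions, *Discrete Applied Mathematics* 96-97, pp.363-373, 1999.

[10] R. Impagliazzo, R. Paturi and F. Zane, Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* 63, pp.512-530, 2001.

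[11] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based Quasipolynomial Lower Bound for Dualization, arXiv:2610.11473, 2026.

[12] E. Lawler, J. K. Lenstra and A. Rinnooy Kan, Generating All Maximal Independent Sets: NP-Hardness and Polynomial-Time Algorithms, *SIAM Journal on Computing* 9, pp.558-565, 1980.

[13] A. Nakamura and M. Kudo, Notes on Enumeration of Concepts in a Sperner Family Concept Class Using Subconcept Queries, *RIMS Kôkyûroku* 1599, pp.162-169, 2008.

[14] H. Tamaki, Space-Efficient Enumeration of Minimal Transversals of a Hypergraph, *IPSJ SIG Notes* AL-75, pp.29-36, 2000.

[15] Monotone Boolean Duality Testing in $N^{O(\sqrt{\log N/\log\log N})}$ Time, arXiv:2612.11633, 2026.
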